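# Hardness of Computing Optimal Thresholds to High Accuracy for Change Detection in Statistically Periodic Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Bayesian rule for detecting a change in an independent and periodically identically distributed (i.p.i.d.) process uses periodic thresholds, which are found by value iteration. Lower bounds are obtained on the time that any algorithm needs to find them. For every geometric prior with a rational parameter, one explicit process of period two is constructed for which computing $k$ bits of an optimal threshold is #P-hard. The only inputs are $k$, in unary, and the false alarm penalty, in binary. Yet each of the two slots, taken alone, has a closed-form threshold at all large penalties. The process has finite alphabets, two transcendental but polynomial-time computable parameters, and one symbol that cannot occur before the change. Hard processes with bounded log-likelihood ratios are shown to be dense in total variation, both in Shiryaev's classical i.i.d. problem and, when delay is charged once per period, for every period. A #P oracle suffices to compute all these thresholds. When a binary process is part of the input, relative error $\epsilon$ requires time $\epsilon^{-\Omega(1)}$ under the exponential time hypothesis. All the lower bounds concern high accuracy and large penalties.

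## I. Introduction

In Bayesian quickest change detection, an alarm time is chosen to balance detection delay against the probability of a false alarm. For i.i.d. data and a geometric prior, it is optimal to stop when the posterior probability of a change crosses a threshold [2]. Banerjee, Gurram, and Whipps [1] extended this result to i.p.i.d. processes, where the thresholds are periodic, and gave a value iteration for computing them. Later work used these rules for robust detection [5], [6]. Asymptotic approximations are available for threshold rules in very general models [3], [4].

In this paper, we ask how far the computational part of [1] can be improved. Value iteration on a grid takes time exponential in the number of correct bits. The state is a scalar and the form of the optimal policy is known, so one might expect a formula or a rapidly convergent method. We show that, under standard complexity assumptions, no such method exists in general. Our results are for finite alphabets and a geometric prior with a fixed rational parameter.

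1. **Periodicity can turn two solvable problems into a hard one.** There are two experiments, each with a closed-form threshold at large penalties, whose alternation has a #P-hard threshold. One of the two has infinite Kullback–Leibler divergence.
2. **Hard processes are dense.** Every i.p.i.d. model is a total variation limit of hard models with bounded log-likelihood ratios, if delay is charged once per period. For period one, this is Shiryaev's original problem.
3. **The bounds are matched.** A #P oracle computes these thresholds in polynomial time. When the process is part of the input, the roughly $1/\epsilon$ running time of value iteration cannot be reduced to $\epsilon^{-o(1)}$ unless the exponential time hypothesis (ETH) fails.

The first two results also hold when a false alarm probability is prescribed in place of the penalty.

We know of no earlier hardness result for these thresholds, even for i.i.d. data. Partially observed Markov decision processes with a growing number of states are PSPACE-hard [7]. Some structured dynamic programs are #P-hard, including inventory control [8] and the prophet secretary problem [9]. A sufficient condition for solving a finite-horizon generalization of change detection in polynomial time is given in [10].

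In those hardness results the model grows with the instance. In our first two results it is fixed. A fixed function with a #P-hard integral is known [11], but its graph encodes the hard instances. Our processes have finitely many parameters, whose digits encode nothing about the instances.

The hardness comes from the Shiryaev statistic itself. Over a fixed alphabet, a sum of $n$ log-likelihood ratios takes only polynomially many values. The Shiryaev statistic also sums over all candidate change times, and so it can record every site visited by a lattice walk. We arrange that it returns exactly to the threshold only along Hamiltonian paths of a given graph. The number of such paths then appears as a kink in the threshold as a function of the penalty.

Several ingredients are borrowed. Words that record visited sites are familiar from wreath products, which Parry [12] connected with traveling salesman paths. We also use Liouville's gap series, the ratio form of the Gittins index [13], and the hardness of counting Hamiltonian cycles in grid graphs [14]. The ETH bound is a knapsack-type reduction in the spirit of [8]. The analysis of value iteration on a grid is standard [16].

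Section II gives the model. Section III proves hardness for a class of optimal stopping problems, and Section IV applies this to i.p.i.d. processes. Section V gives the ETH bound and the upper bounds. All proofs are collected in the appendix.

## II. Mathematical Model

The observations $Y_1,Y_2,\dots$ are independent given the change point $\nu$. The law of $Y_n$ is $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$, and both sequences have period $T$. We call $(f_j,g_j)$ *slot* $j$. Each slot has a finite alphabet. Densities that are constant on finitely many cells are covered by treating each cell as a letter. The prior is
$$\mathsf P(\nu=n)=\rho\beta^{n-1},\qquad \beta=1-\rho,$$
where $\rho\in(0,1)$ is a fixed rational number.

### A. Shiryaev Formulations

Let $p_n=\mathsf P(\nu\le n\mid Y_1,\dots,Y_n)$. As in [1], the goal is to minimize the expected value of
$$\sum_{n<\tau}d_np_n+\lambda(1-p_\tau)$$
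over stopping times $\tau$. The *classical formulation* has $d_n\equiv1$. The *once-per-period formulation* has $d_n=1$ if $T$ divides $n$, and $d_n=0$ otherwise. It is a case of the modified formulation of [1]. The two coincide when $T=1$.

Put $x_n=p_n/(\rho(1-p_n))$. By Bayes' rule,
$$x_n=a_n(x_{n-1}+1),\qquad a_n=\frac{g_n(Y_n)}{\beta f_n(Y_n)}. \tag{1}$$
We call $a_n$ the *multiplier* of the observed letter. From now on, $\mathsf E$ denotes expectation under the pre-change law. The false alarm probability of a rule $\tau$ is $\mathsf E\beta^\tau$.

**Lemma 2.1.** With indices taken modulo $T$, the system
$$W_\ell=F_\ell^+,\qquad F_\ell(x)=\lambda-d_\ell x+\beta\,\mathsf E\,W_{\ell+1}\big(a_{\ell+1}(x+1)\big) \tag{2}$$
has a unique bounded solution on $[0,\infty)$. Each $W_\ell$ is continuous and nonincreasing, with values in $[0,\lambda/\rho]$.

If $d_\ell=1$, then $F_\ell$ has a unique zero $B_\ell(\lambda)\in[\lambda,\lambda/\rho]$. At times $n\equiv\ell$ it is optimal to stop if $x_n>B_\ell$ and to continue if $x_n<B_\ell$, and either action is optimal at equality. If $d_\ell=0$, it is optimal to continue.

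The threshold on $p_n$ is $\rho B_\ell/(1+\rho B_\ell)$. Converting between the two scales loses only $O(\log(2+\lambda))$ bits.

### B. Computational Formulation

For a fixed process we consider two problems. In both, $k$ is given in unary and the answer must be correct to within $2^{-k}$.

- *Threshold problem.* Given a rational $\lambda\ge1$ in binary, compute $B_0(\lambda)$.
- *Calibration problem.* Given a rational $\alpha\in(0,1)$ in binary, compute
$$B[\alpha]=\inf\{B_0(\lambda):\ \text{some rule optimal for }\lambda>0\text{ has false alarm probability}\le\alpha\}.$$

Thus $B[\alpha]$ is the threshold that the Lagrangian method assigns to the constraint $\alpha$.

Hardness is under polynomial-time Turing reductions. A polynomial-time algorithm for a #P-hard problem would give FP = #P, and hence P = NP. A real number is *polynomial-time computable* if it can be approximated to within $2^{-k}$ in time polynomial in $k$.

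## III. Optimal Stopping of Random Affine Recursions

For $u\in\mathbb Z^r$ write $\theta^u=\prod_i\theta_i^{u_i}$, and let $e_1,\dots,e_r$ be the unit vectors.

**Definition 1.** A point $\theta\in(0,\infty)^r$ is *separated* if its coordinates are polynomial-time computable and there is a constant $C$ with the following property. Let $D\ge2$, and let $Q$ be a nonzero Laurent polynomial with integer coefficients. If its exponents lie in $[-D,D]$ and the absolute values of its coefficients sum to at most $D$, then $|Q(\theta)|\ge2^{-D^C}$.

**Lemma 3.1.** Let $L_j=2^{(r+2)^j}$. For any positive dyadic rationals $\bar\theta_i$ and any $j_0\ge1$, the point
$$\theta_i=\bar\theta_i+\sum_{j\ge j_0}2^{-(L_j)^i},\qquad i=1,\dots,r, \tag{3}$$
is separated. In particular, separated points are dense.

**Definition 2.** A *grid problem* consists of a rational discount $b\in(0,1)$, a separated point with $\theta_1<1<\theta_2$, and an i.i.d. sequence of letters $s_i$ from a finite set. The state evolves as $z_i=\phi_{s_i}(z_{i-1})$, where
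$$\phi_s(z)=\theta^{u_s}z+C_s(\theta),\qquad u_s\in\mathbb Z^r.$$
The following conditions are required.

1. Each $C_s(X)$ is a Laurent polynomial with nonnegative rational coefficients that sum to one. Its coefficient of $X^{u_s}$ is positive.
2. Four *grid letters* have $u_s=\pm e_1,\pm e_2$ and $C_s=X^{u_s}$. They share one rational probability $\kappa>0$.
3. For every other letter, coordinates $3,\dots,r$ of $u_s$ have a positive sum.

For $\Lambda>0$, the objective is to maximize $\mathsf E\sum_{i<\sigma}b^i(\Lambda-z_i)$ over stopping times $\sigma$. The value function is the bounded solution of
$$U(z)=\big[\Lambda-z+b\,\mathsf E\,U(\phi_s(z))\big]^+. \tag{4}$$
Let $t(\Lambda)$ be the zero of the bracket, which is the optimal threshold. For $z_0=0$, also define
$$\psi(y)=\mathsf E\,b^{\tau_y},\qquad \tau_y=\inf\{i:z_i>y\}.$$

For a nonempty word $w=s_1\cdots s_n$, put $\phi_w=\phi_{s_n}\circ\cdots\circ\phi_{s_1}$. Then
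$$\phi_w(z)=\theta^{v_w}z+P_w(\theta),\qquad v_w=\sum_iu_{s_i},$$
where $P_w=\sum_iX^{u_{s_{i+1}}+\dots+u_{s_n}}C_{s_i}$. We say that $w$ *leads from $z$ to $y$* if $\phi_w(z)=y$ and $\phi_{w'}(z)<y$ for every nonempty proper prefix $w'$.

A *grid graph* is a finite induced subgraph of the square lattice $\mathbb Z^2$. Counting the Hamiltonian cycles of a grid graph is #P-complete [14]. The next lemma encodes such a graph in a single real number.

**Lemma 3.2.** Fix a grid problem. There is a constant $C$ with the following property. Let $G$ be a grid graph with $Z$ Hamiltonian cycles, and let $H\ge C|G|$ be an integer. In time polynomial in $H$, one can either certify that $Z=0$ or find an integer $n$, a vector $v$ with $\theta^v\le1/2$, and a polynomial $P$ such that
$$y^\circ=P(\theta)\ge\theta_2^H,\qquad y^*=\frac{P(\theta)}{1-\theta^v}$$
have these properties.

(i) Exactly $Z$ words lead from $y^*$ to $y^*$, and exactly $Z$ lead from $0$ to $y^\circ$. Each consists of $n$ grid letters and has $v_w=v$.

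(ii) For $m\ge n$ and every word of length at most $m$, each of $\phi_w(y^*)-y^*$ and $\phi_w(0)-y^\circ$ is zero or has absolute value at least $2^{-\mathrm{poly}(m)}$.

The count $Z$ can then be read from the thresholds.

**Theorem 3.1.** Fix a grid problem and a constant $y_0>0$. Each of the following is #P-hard to compute to within $2^{-k}$.

(a) The threshold $t(\Lambda)$, given a rational $\Lambda\ge y_0$.

(b) Any function $t[\alpha]$ of rational $\alpha\in(0,1)$ such that, for all $y\ge y_0$,
$$\alpha\ge\psi(y)\ \Rightarrow\ t[\alpha]\le y,\qquad \alpha<\psi(y)\ \Rightarrow\ t[\alpha]\ge y. \tag{5}$$

## IV. Hard I.P.I.D. Processes

### A. Example: Alternating Two Solvable Experiments

Use (3) with $r=2$ to choose $\theta_1<1<\theta_2$ so close to $1$ that
$$c:=\frac{4}{\beta(\theta_1+\theta_1^{-1}+\theta_2+\theta_2^{-1})}\ \ge\ \max\{\theta_1^{-1},\theta_2\}.$$
This is possible because $c\to1/\beta>1$ as $\theta\to(1,1)$. Define a process of period two by
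$$\begin{aligned}
&f_1(0)=1, && g_1(0)=\beta/c,\quad g_1(1)=1-\beta/c,\\
&f_2(u)=1/4, && g_2(u)=\beta c\,\theta^u/4,\quad u\in\{\pm e_1,\pm e_2\}.
\end{aligned} \tag{6}$$
Slot 1 is an inspection that may miss a change but never reports a false one. Slot 2 is a sensor with four outputs. Put $\bar x=1/(c-1)$.

**Theorem 4.1.** Consider the classical formulation with any fixed rational $\rho\in(0,1)$.

(a) For $\lambda>\bar x$, the i.i.d. problems that use only slot 1 and only slot 2 have the respective thresholds
$$\bar x+\frac{1-\beta/c}{\rho}(\lambda-\bar x)\qquad\text{and}\qquad\lambda .$$

(b) For the process (6), the threshold problem and the calibration problem are #P-hard.

### B. Hard Processes Near Any Given Process

Slot 1 in (6) has infinite divergence. Hardness does not depend on this feature.

**Theorem 4.2.** Fix $T\ge1$, a rational $\rho\in(0,1)$, densities $(f_j,g_j)_{j\le T}$ on $\mathbb R$, and $\eta>0$. There are step densities $(f_j',g_j')_{j\le T}$, each within $\eta$ of its counterpart in total variation, with these properties.

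1. They have finitely many cells, polynomial-time computable masses, and bounded log-likelihood ratios.
2. In the once-per-period formulation, their threshold problem and calibration problem are #P-hard.

For $T=1$, the conclusion applies to the classical i.i.d. problem.

In both theorems, the optimal cost function is #P-hard as well, with the belief as an additional input. Indeed, the cost at belief $p$ is $(1-p)(\lambda-\rho W_0(x))$. The function $W_0$ vanishes above $B_0$ and is at least $B_0-x$ below it, so bisection recovers $B_0$.

## V. Limits and Performance of Value Iteration

We now let the process be part of the input, with rational probabilities. The *size* of an instance is the total bit length of the process and of $\lambda\ge1$.

### A. A Lower Bound on the Dependence on Accuracy

ETH asserts that, for some $c'>0$, no deterministic algorithm decides 3-SAT with $n$ variables in time $O(2^{c'n})$.

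**Theorem 5.1.** Assume ETH. There is $c_0>0$ such that no deterministic algorithm computes $B_0$ to relative error $\epsilon$ in time $\mathrm{poly}(\text{size})\,\epsilon^{-c_0}$. This holds for the classical formulation with $\rho=1/2$, binary observations, finite divergences $D(g_j\|f_j)$, and unrestricted period.

### B. Upper Bounds

**Theorem 5.2.** Fix a rational $\rho\in(0,1)$.

(a) In the classical formulation, value iteration on a grid computes all thresholds to relative error $\epsilon$ in time $\mathrm{poly}(\text{size},\log(1/\epsilon))/\epsilon$.

(b) In either formulation, every $B_\ell$ with $d_\ell=1$ can be computed to within $2^{-k}$ in polynomial time with a #P oracle. The same holds for a fixed process with polynomial-time computable probabilities.

Hence, for the processes of Section IV, the threshold problem can be solved in polynomial time if and only if FP = #P.

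## VI. Conclusion

The optimal rule of [1] has a simple form, but its thresholds can be as hard to compute as any counting problem in #P. This happens for a single process of period two, and for a dense set of i.i.d. processes. The lower bounds use exponentially large penalties and exponentially small errors, and moderate accuracy remains cheap.

We have not proved hardness for a fixed process with rational probabilities, or for Gaussian observations. We have also not proved the density result for $T\ge2$ in the classical formulation.

## Appendix

### Proof of Lemma 2.1

By [1, Theorems 3.2 and 4.1], the optimal cost $J_\ell(p)$ at a time $n\equiv\ell$ is the smaller of two quantities. One is the stopping cost $\lambda(1-p)$. The other is $d_\ell p$ plus the mean of $J_{\ell+1}$ at the updated belief. A rule that always takes a minimizing action is optimal.

For $p<1$, write $J_\ell(p)=(1-p)(\lambda-\rho W_\ell(x))$, where $p=\rho x(1-p)$. Since $0\le J_\ell(p)\le\lambda(1-p)$, we have $0\le W_\ell\le\lambda/\rho$ and $J_\ell(1)=0$. The predictive probability of a letter $y$, multiplied by one minus the updated belief, equals $\beta(1-p)f_{\ell+1}(y)$. Substitution gives (2).

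The system (2) is a $\beta$-contraction in the supremum norm. Its iterates from zero are continuous and nonincreasing, and so is their limit. If $d_\ell=1$, then $F_\ell(x)+x$ is nonincreasing with values in $[\lambda,\lambda/\rho]$, which gives the unique zero. If $d_\ell=0$, then $F_\ell>0$. ∎

### Proof of Lemma 3.1

The series (3) can clearly be summed to $k$ bits in polynomial time.

Multiply $Q$ by $(X_1\cdots X_r)^D$. This changes $|Q(\theta)|$ by a factor $2^{\pm O(D)}$, and all exponents now lie in $[0,2D]$. Let $C_0$ be a large constant depending on $\theta$. Let $L=L_j$ be the first term with $j\ge j_0$ and $L_j\ge C_0D$. Since $L_{j+1}=L_j^{r+2}$, we have $L\le\mathrm{poly}(D)$.

Let $\hat\theta$ be (3) truncated after index $j$. The 2-adic valuation of $\hat\theta_i$ is $-L^i$. A term of $Q$ with coefficient $\gamma$ and exponents $(m_i)$ therefore has valuation
$$\mathrm{val}_2(\gamma)-\sum_im_iL^i$$
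at $\hat\theta$. Here $0\le\mathrm{val}_2(\gamma)<L$ and $0\le m_i<L$, so different terms have different valuations. Hence $Q(\hat\theta)\ne0$. Its denominator divides $2^{2rDL^r}$, and so
$$|Q(\hat\theta)|\ge2^{-L^{r+1}}.$$

Also $\|\theta-\hat\theta\|_\infty\le2^{1-L^{r+2}}$. Between these two points, the gradient of $Q$ has $\ell_1$-norm $2^{O(D)}\le2^L$. Thus $|Q(\theta)|\ge2^{-L^{r+1}-1}\ge2^{-\mathrm{poly}(D)}$. ∎

### Proof of Lemma 3.2

*Construction.* Let $o$ be the leftmost vertex in the top row of $G$. If $|G|<3$, or $G$ is disconnected, or $o+e_1\notin G$, then $Z=0$. Otherwise, since $o$ has degree at most two, every Hamiltonian cycle uses the edge from $o$ to $o+e_1$.

Translate $G$ so that its top row is row $H-1$ and its leftmost column is column $2$. Write $o=(h,H-1)$. The graph now lies in columns at most $|G|+1$ and rows at least $H-|G|$. Choose $C$ so that $H\ge C|G|$ implies
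$$H-|G|\ge2,\qquad \theta_1^{|G|+1}\theta_2^{H-|G|}\ge1,\qquad \theta_2^H>\frac{\theta_1}{1-\theta_1}. \tag{7}$$

Fix a positive integer $C'$ with $\theta_1^{C'}\theta_2\le1/2$. Put $K=C'(H+1)+1$ and $v=(K,H+1)$. Then $\theta^v\le1/2$, and the coordinates of $v$ are coprime. Define
$$V=G\cup\{(0,j):1\le j\le H\}\cup\{(i,H):1\le i\le h+1\}\cup\{(i,H+1):h+1\le i\le K\}.$$
Let $n=|V|$ and $P=\sum_{\xi\in V}X^\xi$, with $\mathbb Z^2$ embedded in the first two coordinates of $\mathbb Z^r$. Since $(0,H)\in V$, we have $P(\theta)\ge\theta_2^H$. By (7), $\theta^\xi\ge1$ for every $\xi\in V$ outside row $H+1$.

Consider a Hamiltonian path of $V$ from $(0,1)$ to $v$. It must climb column $0$ and follow row $H$ to $(h,H)$. It must finish with $(h+1,H)$ followed by row $H+1$. In between, it traverses $G$ from $o$ to $o+e_1$. There are therefore exactly $Z$ such paths.

For a word $s_1\cdots s_{n'}$ of grid letters, let $S_i$ be the sum of the vectors $u_s$ over its last $i$ letters. Then
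$$v_w=S_{n'},\qquad P_w=\sum_{i=1}^{n'}X^{S_i}. \tag{8}$$
Call $w$ *Hamiltonian* if $S_1,\dots,S_{n'}$ is one of the $Z$ paths above. Such a word has $\phi_w(z)=\theta^vz+P(\theta)$. It maps $y^*$ to $y^*$ and $0$ to $y^\circ$.

*Hamiltonian words stay below their endpoint.* Let $z_0,\dots,z_n$ be the orbit in either case, so that $z_0\le z_n$ and $z_n\ge\theta_2^H$. For $1\le i<n$,
$$z_n=\theta^{S_i}z_{n-i}+\sum_{l=1}^{i}\theta^{S_l}.$$
If $\theta^{S_i}\ge1$, this gives $z_{n-i}<z_n$. Otherwise $S_i$ lies in row $H+1$, so each of the first $n-i$ letters acts as $z\mapsto\theta_1(z+1)$. By (7), this map sends $[0,z_n]$ into $[0,z_n)$. Again $z_{n-i}<z_n$.

*No other word maps $0$ to $y^\circ$.* If $\phi_w(0)=y^\circ$, then separation gives $P_w=P$ as polynomials. The monomial $X^{v_w}$ occurs in $P_w$, so $v_w\in\mathbb Z^2$. By condition 3 of Definition 2, the word contains only grid letters.

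By (8), the walk $S_1,S_2,\dots$ visits each point of $V$ exactly once and visits nothing else. It starts at $(0,1)$, the only neighbor of the origin in $V$. It ends at $v$, because $v$ has degree one. So $w$ is Hamiltonian.

*No other word leads from $y^*$ to $y^*$.* We have $(1-\theta^v)(\phi_w(y^*)-y^*)=Q_w(\theta)$, where
$$Q_w=P_w\cdot(1-X^v)-P\cdot(1-X^{v_w}).$$
Suppose that $w$ has length $n'$ and leads from $y^*$ to $y^*$. Then $Q_w$ is the zero polynomial. At $X=(1,\dots,1)$ we have $P_w=n'$ and $P=n$, so taking the gradient there gives $n\,v_w=n'v$.

The coordinates of $v$ are coprime, so $j=n'/n$ is a positive integer and $v_w=jv$. In particular, $w$ contains only grid letters. Dividing $Q_w=0$ by $1-X^v$ gives
$$P_w=P\cdot\big(1+X^v+\dots+X^{(j-1)v}\big).$$

The sets $V,V+v,\dots,V+(j-1)v$ occupy disjoint ranges of rows. The walk in (8) visits each point of their union exactly once, starting at $(0,1)$ and ending at $jv$. The only edge from $V$ to the other translates joins $v$ to $v+e_2$. Hence the first $n$ points form a Hamiltonian path of $V$ ending at $v$.

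The last $n$ letters of $w$ thus form a Hamiltonian word, whose map is injective and fixes $y^*$. If $j\ge2$, the preceding prefix also fixes $y^*$, which is excluded. So $j=1$, and (i) is proved.

For (ii), multiply $Q_w$ and $P_w-P$ by a fixed common denominator of the coefficients of the $C_s$. The results have integer coefficients. Their exponents and the sums of the absolute values of their coefficients are $O(m)$. Definition 1 now gives (ii). ∎

### Proof of Theorem 3.1

Given $G$, apply Lemma 3.2 with $H$ large enough that $(1-b)\theta_2^H\ge y_0+1$. An integer $m\ge n$ will be chosen below. By Lemma 3.2(ii), there is $\delta=2^{-\mathrm{poly}(m)}<1/2$ such that, for words of length at most $m$, every nonzero difference in that statement exceeds $2\delta(1+\theta^{v_w})$ in absolute value. The numbers $y^*$, $y^\circ$ and $\theta^v$ can be computed to polynomially many bits in polynomial time.

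**Part (a).** Write $y=y^*$.

*Step 1: the inverse of the threshold.* Let $\Pi_i=\theta^{u_{s_1}+\dots+u_{s_i}}$, with $\Pi_0=1$. For a stopping time $\sigma\ge1$ of the letter sequence, define
$$N(\sigma)=\mathsf E\sum_{i<\sigma}b^i,\qquad M(\sigma)=\mathsf E\sum_{i<\sigma}b^i\Pi_i,\qquad \mu(\sigma)=\frac{M(\sigma)}{N(\sigma)}.$$
The bracket in (4) equals $\sup_{\sigma\ge1}\mathsf E_z\sum_{i<\sigma}b^i(\Lambda-z_i)$, where the subscript indicates $z_0=z$. Since $1\le N\le1/(1-b)$, the inverse function of $t$ is
$$\Lambda(z)=\inf_{\sigma\ge1}\frac{\mathsf E_z\sum_{i<\sigma}b^iz_i}{N(\sigma)}\ \in\ [(1-b)z,\,z].$$
Both actions are optimal at the threshold. The infimum is therefore attained by each of the following stopping times, defined with $z_0=z$:
$$\sigma_z^-=\inf\{i\ge1:z_i\ge z\},\qquad \sigma_z^+=\inf\{i\ge1:z_i>z\}.$$

Before either of these times we have $\Pi_iz\le z_i\le z$, so $\Pi_i\le1$. Hence $1\le M\le N$ and $\mu(\sigma_z^\pm)\in[1-b,1]$.

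For a fixed stopping time of the letters, the ratio above is affine in the starting point, with slope $\mu(\sigma)$. Thus, for all $z,z'>0$,
$$\Lambda(z')\le\Lambda(z)+\mu(\sigma_z^\pm)(z'-z). \tag{9}$$
Applying (9) in both directions shows that all difference quotients of $\Lambda$ lie in $[1-b,1]$. Bisection with an oracle for $t$ therefore computes $\Lambda(y-\delta)$, $\Lambda(y)$ and $\Lambda(y+\delta)$ to polynomially many bits. All queries are at least $y_0$.

*Step 2: the one-sided slopes.* For every word of length at most $m$,
$$\begin{aligned}
\phi_w(y+\delta)>y+\delta&\iff\phi_w(y)>y,\\
\phi_w(y-\delta)\ge y-\delta&\iff\phi_w(y)\ge y.
\end{aligned}$$
If $\phi_w(y)\ne y$, this follows from the choice of $\delta$. If $\phi_w(y)=y$, it follows from $\theta^{v_w}<1$, which holds because $P_w(\theta)>0$.

So $\sigma^\pm_{y\pm\delta}$ and $\sigma^\pm_y$ agree up to time $m$. Their values of $M$, and their values of $N$, differ by at most $b^{m+1}/(1-b)$. By (9), the difference quotient of $\Lambda$ between $y$ and $y\pm\delta$ lies between $\mu(\sigma^\pm_y)$ and $\mu(\sigma^\pm_{y\pm\delta})$. We can therefore compute both $\mu(\sigma_y^+)$ and $\mu(\sigma_y^-)$ to within $O(b^m)$.

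*Step 3: the kink.* The times $\sigma_y^+$ and $\sigma_y^-$ differ only when the state at time $\sigma_y^-$ equals $y$. In that case $\sigma_y^+$ starts afresh. By Lemma 3.2(i),
$$q:=\mathsf E_y\big[b^{\sigma_y^-};\,z_{\sigma_y^-}=y\big]=Z(b\kappa)^n,$$
and $\Pi_{\sigma_y^-}=\theta^v$ on this event. Hence
$$N(\sigma_y^+)=N(\sigma_y^-)+qN(\sigma_y^+),\qquad M(\sigma_y^+)=M(\sigma_y^-)+\theta^vqM(\sigma_y^+).$$
The ratio $R=\mu(\sigma_y^+)/\mu(\sigma_y^-)$ therefore equals $(1-q)/(1-\theta^vq)\in(0,1]$. Solving for $q$ gives
$$Z=(b\kappa)^{-n}\,\frac{1-R}{1-\theta^vR}. \tag{10}$$

Since $\theta^v\le1/2$, Step 2 gives the right side of (10) to within $O(b^m(b\kappa)^{-n})$. Take $m$ to be a large constant multiple of $n$, and round to the nearest integer. This proves (a).

**Part (b).** For any $y\ge y_0$, compare an approximation of $t[\alpha]$ with $y+\delta/2$, keeping the total error below $\delta/2$. The comparison certifies either $t[\alpha]>y$ or $t[\alpha]<y+\delta$. By (5), the first implies $\alpha<\psi(y)$, and the second implies $\alpha\ge\psi(y+\delta)$. Bisection on $\alpha$ thus finds a number within $b^m$ of the interval $[\psi(y+\delta),\psi(y)]$.

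Do this for $y=y^\circ$ and for $y=y^\circ-2\delta$. Up to time $m$, the rules $\tau_{y'}$ with $y'\in[y^\circ,y^\circ+\delta]$ agree with $\tau_{y^\circ}$. Those with $y'\in[y^\circ-2\delta,y^\circ-\delta]$ agree with $\tau^-=\inf\{i:z_i\ge y^\circ\}$. We therefore obtain, to within $O(b^m)$, the quantity
$$\mathsf E_0\,b^{\tau^-}-\psi(y^\circ)=Z(b\kappa)^n\Big(1-\mathsf E\,b^{\sigma^+_{y^\circ}}\Big). \tag{11}$$
The equality follows from Lemma 3.2(i) and the strong Markov property.

It remains to remove the last factor. Let $\sigma_\infty=\inf\{i\ge1:\Pi_i\ge1\}$ and $\zeta=1-\mathsf E\,b^{\sigma_\infty}\ge1-b$. Fix an integer $m_0$. For $1\le i\le m_0$ we have $0<z_i-\Pi_iz_0\le2^{O(m_0)}$. By separation, $\Pi_i<1$ implies $1-\Pi_i\ge2^{-\mathrm{poly}(m_0)}$.

Recall that $y^\circ\ge\theta_2^H$. If $H$ is at least a suitable polynomial in $m_0$, it follows that $\sigma^+_{y^\circ}$ and $\sigma_\infty$ agree up to time $m_0$. The last factor in (11) is then $\zeta+O(b^{m_0})$.

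Take $m$ to be a large constant multiple of $n+m_0$. Then (11) gives $Z\zeta$ to within $O((Z+1)b^{m_0})$. The same procedure applied to the 4-cycle gives $\zeta$ to within $O(b^{m_0})$. Since $Z\le4^{|G|}$, taking $m_0$ to be a large constant multiple of $|G|$ determines $Z$. ∎

### Proof of Theorem 4.1

(a) The bracket $F$ in (2) is the supremum of $\mathsf E\sum_{n<\tau}\beta^n(\lambda-x_n)$ over $\tau\ge1$.

The multipliers of slot 2 are $c\theta^u\ge1$. With this slot alone, $x_n$ increases. Hence $F(\lambda)=0$, and the threshold is $\lambda$.

With slot 1 alone, the pre-change multiplier is $1/c$, so $x_n=\bar x+c^{-n}(x_0-\bar x)$. Started from the threshold $B\ge\lambda>\bar x$, this sequence decreases, and it is optimal to keep going. Therefore
$$0=F(B)=\frac{\lambda-\bar x}{\rho}-\frac{B-\bar x}{1-\beta/c},$$
which gives the formula.

(b) Let $\lambda>\bar x$. Then $(\lambda+1)/c<\lambda$, so $F_0(\lambda)=\beta W_1((\lambda+1)/c)>0$ and $B_0>\lambda$. For $x\le B_0$,
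$$W_1\Big(\frac{x+1}{c}\Big)\ge W_1\Big(\frac{B_0+1}{c}\Big)=\frac{B_0-\lambda}{\beta}>0 .$$
Thus, under the pre-change law, the optimal rule never stops at an odd time.

We may also replace $W_1$ by $F_1$ in the equation for $W_0$. The two agree when $x\le B_0$. When $x>B_0$, the bracket is negative and the replacement can only lower it. Hence
$$W_0(x)=\Big[(1+\beta)\lambda-\frac\beta c-\Big(1+\frac\beta c\Big)x+\beta^2\,\mathsf E\,W_0\big(\theta^u(x+1+c)\big)\Big]^+ .$$
Put $z=x/(1+c)$ and divide by $(1+c)(1+\beta/c)$. The result is (4) for the grid problem with four letters, $\kappa=1/4$ and $b=\beta^2$. Consequently, for all large $\lambda$,
$$B_0(\lambda)=\gamma_1\,t(\gamma_2\lambda-\gamma_3), \tag{12}$$
where $\gamma_1,\gamma_2>0$ and $\gamma_3$ are polynomial-time computable constants. The function $t$ is Lipschitz by Step 1 of the preceding proof, so $\lambda$ may be rounded to a rational number. Theorem 3.1(a) shows that the threshold problem is #P-hard.

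For large $y$, let $\lambda_y$ be the penalty with $B_0(\lambda_y)=\gamma_1y$. The optimal rule for $\lambda_y$ that continues at ties has false alarm probability $\psi(y)$. So $\alpha\ge\psi(y)$ implies $B[\alpha]\le\gamma_1y$.

Conversely, $B_0$ is nondecreasing in $\lambda$ by (2), so $B_0(\lambda)<\gamma_1y$ forces $\lambda<\lambda_y$. Adding the optimality inequalities at these two penalties shows that every rule optimal for $\lambda$ has false alarm probability at least $\psi(y)$. So $\alpha<\psi(y)$ implies $B[\alpha]\ge\gamma_1y$. Thus $B[\alpha]/\gamma_1$ satisfies (5), and Theorem 3.1(b) applies. ∎

### Proof of Theorem 4.2

Approximate each pair $(f_j,g_j)$ to within $\eta/2$ by step densities on a common finite set of bounded cells, with positive rational masses. Arrange that each slot has two cells with different multipliers.

By Lemma 3.1, choose a separated point with $\theta_1$ near $1/2$ and $\theta_2$ near $2$. Give it one further coordinate for each cell of each slot, close to the multiplier of that cell. This coordinate becomes the new multiplier $a$ of the cell.

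Next add new cells, each of a small rational pre-change mass $\eta'$. Slot $T$ receives four, with multipliers $\theta_1^{\pm1},\theta_2^{\pm1}$. Every other slot receives one, with multiplier $1$.

In each slot, adjust the pre-change masses of the two distinguished cells so that
$$\sum f'=1,\qquad \sum af'=1/\beta,$$
and set $g'=\beta af'$. This linear system is nonsingular, and the original masses solve it before the perturbation. For a small enough perturbation, all masses stay positive and each density moves by less than $\eta/2$. The masses are fixed rational functions of $\theta$ with rational coefficients. This proves property 1.

In the once-per-period formulation, $F_\ell>0$ for $\ell\ne0$. Hence
$$W_0(x)=\Big[\lambda\frac{1-\beta^T}{\rho}-x+\beta^T\,\mathsf E\,W_0(x_T)\Big]^+,\qquad x_T=a_1\cdots a_T\,x+\sum_{j=1}^Ta_j\cdots a_T.$$

Put $z=x/T$ and regard the observations of one period as a letter. The four letters made only of new cells act as $z\mapsto\theta^u(z+1)$, and each has probability $(\eta')^T$. Every other letter involves a coordinate $\theta_i$ with $i\ge3$, and such coordinates never have a negative exponent. Each $C_s$ is an average of $T$ monomials, one of which is $X^{u_s}$.

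This is a grid problem with $b=\beta^T$. Equation (12) holds with $\gamma_1=T$, $\gamma_2=(1-\beta^T)/(\rho T)$ and $\gamma_3=0$. The argument following (12) applies unchanged. ∎

### Proof of Theorem 5.1

A Subset Sum instance has positive integers $s_1,\dots,s_n$, with total $\Sigma$, and an integer target $s_0\in[1,\Sigma]$. Write $s(S)=\sum_{i\in S}s_i$. By the sparsification lemma [15] and the textbook reduction from 3-SAT, ETH implies that instances with $\log\Sigma=O(n)$ require time $2^{\Omega(n)}$.

Put $\delta=1/(16\Sigma^2)$. Let $m$ be the least integer with $2^{m+1}\ge16(3n+3)/\delta$. The period consists of the following binary slots, in order.

1. One slot with $f=(1/2,1/2)$ and $g=(0,1)$. Its multipliers are $0$ and $4$.
2. Then $m$ slots with $f=g$, each with multiplier $2$.
3. Then one slot for each item $i$, with multipliers $1$ and $4(1+\delta s_i)$. The larger has pre-change probability $1/(3+4\delta s_i)\in[1/4,1/3]$. The mean multiplier is $2$, so $g=\beta af$ is a probability law.
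4. Finally $2n+3$ slots with $f=g$.

Thus $T=m+3n+4$.

Start from $x_1=0$. The sequence $x_1,\dots,x_T$ is increasing. Let $S$ be the set of items whose larger multiplier occurs. After $j\ge0$ slots of the last block, (1) shows that the state is
$$2^{2|S|+j}\,\big(2^{m+1}-2+\xi\big)\prod_{i\in S}(1+\delta s_i),\qquad 0\le \xi\le3n+3.$$
The product exceeds $1+\delta s(S)$ by at most $(\delta\Sigma)^2=\delta/16$. By the choice of $m$, the state therefore equals
$$2^{m+1+2|S|+j}\big(1+\delta s(S)+\xi'\big),\qquad|\xi'|\le\delta/4,$$
and the last factor lies in $[0.9,1.1]$.

Put $Q=2^{m+2n+2}$. At $j=2n+1-2|S|$, the state is $Q(1+\delta s(S)+\xi')$. All earlier states are at most $0.55Q$, all later states are at least $1.8Q$, and $x_T\ge3.6Q$.

Let $\lambda\in[Q,1.1Q]$. All thresholds lie in $[\lambda,2\lambda]$, so $W_0(x_T)=0$ and $W_1(4(B_0+1))=0$. Since the state increases, stopping when it first reaches $\lambda$ collects exactly the positive rewards. The equation $F_0(B_0)=0$ becomes
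$$B_0(\lambda)=\lambda+\tfrac14W_1(0)=\lambda+\sum_{i=1}^{T-1}2^{-i-1}\,\mathsf E(\lambda-x_i)^+ .$$

Take $\lambda_0=Q(1+\delta s_0)$ and $h=Q\delta/2$. Then $\lambda_0\pm h\in[Q,1.1Q]$, and
$$B_0(\lambda_0+h)-2B_0(\lambda_0)+B_0(\lambda_0-h)=\sum_{i=1}^{T-1}2^{-i-1}\,\mathsf E\big(h-|x_i-\lambda_0|\big)^+ .$$
If no subset sums to $s_0$, the right side is zero. Otherwise it is at least $2^{-T}4^{-n}h/2$.

Since $B_0\le2.2Q$, three evaluations with relative error $\epsilon=\delta\,2^{-T-2n-7}=2^{-O(n)}$ distinguish the two cases. The instances have size polynomial in $n$. For small enough $c_0$, an algorithm as in the theorem would contradict ETH. ∎

### Proof of Theorem 5.2

Let $W^{(i)}=(F^{(i)})^+$ be the $i$th iterate of (2) from zero, with the phase suppressed. Then $W^{(h)}$ and $F^{(h)}$ are within $\beta^h\lambda/\rho$ of their limits. Since $\beta\,\mathsf Ea\le1$, both $W^{(i)}$ and $F^{(i)}$ are $i$-Lipschitz. If $d_\ell=1$, then $F_\ell$ decreases at rate at least one. An error in $F_\ell$ thus moves its sign change by at most the same amount.

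(a) Take $h=O(\log(1/\epsilon))$. The functions $W^{(i)}$ vanish beyond $\lambda/\rho$. Evaluate them on a grid of mesh $\epsilon\lambda/h^2$ in $[0,\lambda/\rho]$, rounding arguments and values to that mesh. Each iteration adds error $O(\epsilon\lambda/h)$. We obtain $F_\ell$ on the grid, and hence $B_\ell\ge\lambda$, to within $O(\epsilon\lambda)$. The grid has $O(h^2/\epsilon)$ points. Rescaling $\epsilon$ by a constant proves (a).

(b) Take $h=O(k+\log\lambda)$ with $\beta^h\lambda/\rho\le2^{-k-2}$, and let $\eta=2^{-h-k-3}/h$. We choose rational thresholds backward in time.

Suppose that the thresholds chosen for the last $i-1$ steps give a value uniformly within $\Delta$ of $W^{(i-1)}$. Let $\hat F(x)$ be the value of continuing once and then using them, so that $|\hat F-F^{(i)}|\le\Delta$. For rational $x$, the number $\hat F(x)$ is a sum over words of length less than $i$. Its terms are polynomial-time computable rationals with a common denominator of polynomial length. Summing the positive and negative numerators separately, a #P oracle computes $\hat F(x)$ exactly.

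If the current delay penalty is zero, always continue. The error stays at most $\Delta$. Otherwise, bisection on $[0,\lambda/\rho+1]$ finds $x^-<x^+\le x^-+\eta$ with $\hat F(x^-)\ge0>\hat F(x^+)$. Then
$$-\Delta\le F^{(i)}(x^-)\le \Delta+h\eta.$$
Since $F^{(i)}$ is decreasing, continuing exactly when $x\le x^-$ gives a value within $2\Delta+h\eta$ of $W^{(i)}$.

The error therefore never exceeds $2^hh\eta$. The last threshold found satisfies $|F^{(h)}(x^-)|\le2^{-k-2}$, so it is within $2^{-k-1}$ of $B_\ell$.

For a fixed process with real parameters, first round the weights $\beta f(y)$ and the multipliers down to polynomially many bits. The monotonicity and Lipschitz properties used above are preserved. For $x\le\lambda/\rho+1$, the value of any stopping time bounded by $h$ is a polynomial in these parameters, with gradient at most $2^{O(h)}\lambda$. The rounding can thus be chosen to change $F^{(h)}$ by at most $2^{-k-2}$, and the total error remains below $2^{-k}$. ∎
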